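# PIRONNEAU'S CONE IS A MINIMIZER: A GENUINE CORNER IN THREE-DIMENSIONAL DRAG OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality condition for a body of given volume and least Stokes drag admits a circular cone of opening 120°, found by Pironneau in 1973. We prove that this cone strictly minimizes dissipated energy plus a volume term under all compactly supported changes of the body and the flow. Competitors need have no symmetry, regularity or prescribed topology. The proof uses an explicit null Lagrangian and yields a scale-invariant stability estimate. We also prove that if a stationary body and its flow are asymptotic to the conical ones at a point, then every volume-preserving modification close enough to that point increases the drag. Rounding the tip at radius $\delta$ costs at least $c\delta^3$. Finally, we show that the linearized problem has a non-axisymmetric solution of homogeneity less than one.

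**Mathematics Subject Classification.** 49Q10, 35R35, 76D07.

**Keywords and phrases.** Shape optimization, Stokes flow, geometric singularities, minimizing cones, calibrations.

## 1. Genuine corners as minimizing cones

We consider a body $K$ at rest in a Stokes flow of unit viscosity. The container $D$ is either a bounded domain or $\mathbb R^3$. Let $\mathbb H$ be the completion, in the norm $\|\nabla\cdot\|_{L^2}$, of the smooth solenoidal fields with compact support in $D$. The dissipated energy is
$$I[K]:=\inf\Big\{2\int_D|\nabla^s\mathbf u|^2:\ \mathbf u\in\mathbf u_\infty+\mathbb H,\ \ \mathbf u=0\text{ a.e. in }K\Big\},\tag{1.1}$$
where $\nabla^s$ is the symmetric gradient. If $D$ is bounded, $\mathbf u_\infty$ is a solenoidal $H^1$ field carrying the boundary data. If $D=\mathbb R^3$, it is constant and $I[K]$ equals drag times speed.

Suppose that $K$ minimizes $I$ at fixed volume. Its flow $(\mathbf U,P)$ then has constant shear on the smooth part of the wall $\Gamma=\partial K$ [18]. Normalizing the flow so that a positive shear equals $\sqrt{12}$, we obtain
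$$\Delta\mathbf U=\nabla P,\quad\operatorname{div}\mathbf U=0\quad\text{in }\Omega=D\setminus K,\qquad \mathbf U=0,\quad|\nabla\mathbf U|^2=12\quad\text{on }\Gamma.\tag{1.2}$$

Computed optimal bodies resemble a rugby ball with two sharp tips. Morin, Nochetto, Pauletti and Verani [16] asked how an adaptive method can distinguish *genuine* corners, which belong to the optimal shape, from artifacts of the computation. They studied this question through planar simulations. Condition (1.2) cannot answer it, because a stationary corner might be improved by rounding it, breaking its symmetry or drilling through it. Our goal is to exclude all such improvements for the three-dimensional tip.

**The cone.** Write $x=(x',z)$, $\rho=|x'|$ and $r=|x|$. Let $\theta$ be the angle from $\mathbf e_3$, let $\varphi$ be the azimuth, and put $t:=\tan(\theta/2)=\rho/(r+z)$. Pironneau's solution of (1.2) can be written as
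$$K_0=\{z\le\zeta_0(x')\},\quad\zeta_0=-\frac{\rho}{\sqrt3},\qquad\mathbf U_0=(r+2z)(\mathbf e_3-t\,\mathbf e_\rho),\qquad P_0=2\log(r+z).\tag{1.3}$$
Velocities are extended by zero inside the body.

Let $(K_*,\mathbf U)$ be a body and its flow. A *competitor* in an open set $B$ is a pair $(K,\mathbf u)$ that agrees with $(K_*,\mathbf U)$ outside a compact subset of $B$, where $K$ is measurable, $\mathbf u\in H^1_{\rm loc}$ is solenoidal, and $\mathbf u=0$ a.e. in $K$. We define its *gap* and the distance between the bodies by
$$G[K,\mathbf u]:=\int\big(|\nabla\mathbf u|^2-|\nabla\mathbf U|^2\big)+12\big(|K_*\setminus K|-|K\setminus K_*|\big),$$
$$d(K,K_*):=\sup_{x_0\in\mathbb R^3,\ \delta>0}\delta^{-3/2}\,\big|(K\triangle K_*)\cap B_\delta(x_0)\big|.$$
Integration by parts shows that the integral is unchanged if $|\nabla\cdot|^2$ is replaced by $2|\nabla^s\cdot|^2$. Thus $G$ is the increase of dissipated energy whenever volume is preserved.

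**Theorem 1.1** (minimality of the cone)**.** *There is an absolute constant $c>0$ such that every competitor for $(K_0,\mathbf U_0)$ in $\mathbb R^3$ satisfies*
$$G[K,\mathbf u]\ \ge\ c\,\Big(\|\mathbf u-\mathbf U_0\|_{L^6(\mathbb R^3)}^2+d(K,K_0)^2\Big).$$
*In particular, in every ball $\mathbf U_0$ is the unique minimizer of $\int|\nabla\mathbf u|^2+12\,|\{\mathbf u\ne0\}|$ among solenoidal fields with its boundary values.*

Minimizers of the Bernoulli problem for Stokes flow can therefore have isolated conical singularities in $\mathbb R^3$.

**Bounded bodies.** Suppose that, near the origin, $K_*=\{z\le\zeta(x')\}$, where $\zeta$ is Lipschitz, smooth for $x'\neq0$, and $\zeta(0)=0$. Suppose also that $(\mathbf U,P)$ satisfies (1.2) there and is smooth up to the wall, except at the origin. We say that $K_*$ has a *Pironneau tip* if, in addition,
$$\omega(x):=|\nabla\zeta-\nabla\zeta_0|+|\nabla\mathbf U-\nabla\mathbf U_0|+r\,|\nabla P-\nabla P_0|\longrightarrow0\qquad\text{as }x\to0\text{ in }\Omega,\ x'\neq 0.\tag{1.4}$$
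In (1.4), $\mathbf U_0$ and $P_0$ stand for the expressions (1.3), which are smooth off the half-axis $\{x'=0,\ z\le0\}$. Rigid motions and multiplication of the flow by a nonzero constant reduce front and rear tips alike to this form. No symmetry of $K_*$ is assumed.

**Theorem 1.2** (local optimality of tips)**.** *Let $K_*\subset D$ be compact, let $\mathbf U$ attain $I[K_*]$, and assume that $K_*$ has a Pironneau tip at the origin. There is $\delta_0>0$ such that every measurable $K$ with $K\triangle K_*\subset B_{\delta_0}$ satisfies*
$$I[K]-12|K|\ \ge\ I[K_*]-12|K_*|+c\,d(K,K_*)^2,$$
*with an absolute constant $c>0$. In particular, $I[K]>I[K_*]$ if $|K|=|K_*|$ and $|K\triangle K_*|>0$.*

Here the flow around $K$ is free to change throughout $D$. Both theorems convert a tolerance for the functional into a resolution of the tip.

**Corollary 1.3** (cost of rounding)**.** *Suppose that every point of $K\cap B_\delta$ lies in a closed ball of radius $\delta$ contained in $K$. Then $G[K,\mathbf u]\ge c\delta^3$ in Theorem 1.1, and the exponent is sharp. In Theorem 1.2, $I[K]-12|K|$ exceeds its value at $K_*$ by at least $c\delta^3$, provided $\delta$ is small enough.*

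**Sensitivity.** Minimality does not imply that the cone keeps its form when the data change. Our last result exhibits a first order perturbation that dominates the cone near the vertex.

**Theorem 1.4** (a dominant mode)**.** *The linearization of (1.2) at (1.3) has a solution with velocity homogeneous of some degree $\lambda\in(0,1)$ and with normal wall displacement $r^\lambda\cos2\varphi$.*

**Prior work.** Pironneau [18] derived the optimality condition and the angle. Bourot [4] computed the axisymmetric profile, and Montenegro-Johnson and Lauga [15] corrected the formula for the conical flow. Richardson [19] found the planar profile. These works identify the tip through necessary conditions.

De Philippis, Hirsch and Nahon [5] proved that minimizing velocities are Lipschitz, and left the description of the optimal boundary open. For a closely related planar fourth order problem, Lamboley and Nahon [14] listed the possible homogeneous minimizers, including a corner, without asserting that all of them minimize. Global minimizers of that problem are also studied in [10]. To our knowledge, the minimality of Pironneau's cone has not been proved before.

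For the scalar Alt–Caffarelli problem [2], singular minimizing cones do not exist up to dimension four [11], or six according to the preprint [17], and they do exist in dimension seven [7]. The proof of minimality in [7] uses barriers and the maximum principle, which the Stokes system lacks.

Our ingredients are classical. Calibrations of cones go back to Bombieri, De Giorgi and Giusti [3]; see [1] for free discontinuities and [6] for quantitative versions. Fields of extremals are treated in [9], and the use of minors to gain convexity in optimal design appears in [12]. What is new is a construction that controls all three velocity components with a one-parameter family of translates. We slide the reference flow until its axial velocity matches that of the competitor, and we absorb the two remaining components by means of vector potentials of the stress.

**Outline.** Section 2 collects formulas for the cone and states the basic estimate. We construct the null Lagrangian in Section 3 and compare it with the energy density in Section 4. Theorems 1.1 and 1.2 and Corollary 1.3 are proved in Section 5, and Theorem 1.4 in Section 6. Section 7 discusses what remains open.

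## 2. Flows with a conical tip

### 2.1. Pironneau's flow

Row $i$ of $\nabla\mathbf u$ is $\nabla u_i$, and $\mathbf F_i$ denotes row $i$ of a matrix $\mathbf F$. The closed fluid region of (1.3), without the vertex, is given by $0\le t\le\sqrt3$. In the frame $(\mathbf e_\rho,\mathbf e_\varphi,\mathbf e_3)$, differentiation gives
$$\nabla\mathbf U_0=\begin{pmatrix}-\dfrac{3+t^4}{2(1+t^2)}&0&-\dfrac{2t^3}{1+t^2}\\[2mm]0&\dfrac{t^2-3}2&0\\[2mm]\dfrac{2t}{1+t^2}&0&\dfrac{3+t^2}{1+t^2}\end{pmatrix},\qquad
\begin{aligned}\rho\nabla P_0&=\frac{4t}{1+t^2}\,(t,\,0,\,1),\\ \rho\nabla t&=\frac t{1+t^2}\,(1-t^2,\,0,\,-2t).\end{aligned}\tag{2.1}$$
The matrix is traceless, and its squared norm is $12$ at $t=\sqrt3$. Moreover $\operatorname{curl}\mathbf U_0=-2t\,\mathbf e_\varphi$, so that $\Delta\mathbf U_0=\frac2r(t\,\mathbf e_\rho+\mathbf e_3)=\nabla P_0$. This verifies (1.2).

### 2.2. Nearly conical flows

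We call $(K_*,\mathbf U)$ *$\varepsilon$-conical* if the assumptions preceding (1.4) hold in $B_4$ and $\omega\le\varepsilon$ in $\Omega\cap B_4$. The cone itself is $0$-conical. A Pironneau tip becomes $\varepsilon$-conical after a rescaling $\mathbf U(Rx)/R$ with small $R$.

**Proposition 2.1** (basic estimate)**.** *There are absolute constants $\varepsilon,c>0$ such that, if $(K_*,\mathbf U)$ is $\varepsilon$-conical, every competitor in $B_1$ satisfies*
$$G[K,\mathbf u]\ge c\,\big(\|\mathbf u-\mathbf U\|_{L^6}^2+d(K,K_*)^2\big).\tag{2.2}$$

Until the end of Section 5.1 we fix such a flow, with $\varepsilon$ small, and a competitor. We set
$$\eta:=z-\zeta(x'),\qquad\mathbf b:=\partial_z\mathbf U,\qquad\boldsymbol\sigma:=\nabla\mathbf U-P\,\mathbf I.$$
Values on $\Gamma$ are taken from the fluid side. By (2.1), $\mathbf U$ is Lipschitz, $|\nabla\zeta|\le1$, and
$$b_3\ge1,\quad\operatorname{div}\boldsymbol\sigma_i=0\quad\text{in }\Omega,\qquad\nabla\mathbf U=\mathbf b\otimes\nabla\eta\quad\text{on }\Gamma.\tag{2.3}$$
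Furthermore, $t\le\sqrt3+C\varepsilon$ in $\Omega$, $|t-\sqrt3|\le C\varepsilon$ on $\Gamma$, and $P$ grows at most logarithmically at the vertex.

## 3. Construction of the null Lagrangian

### 3.1. Sliding along the axis

For $x\in B_1$, let $s(x)$ be the unique number in $[-\eta(x),2]$ such that
$$U_3(x+s\,\mathbf e_3)=\min\big\{\max(u_3(x),0),\ U_3(x+2\mathbf e_3)\big\}.$$
Since $b_3\ge1$ and $\mathbf U,\zeta$ are Lipschitz, $s$ is a Lipschitz function of $(x,u_3)$. Hence $s\in H^1(B_1)$. We put
$$y:=x+s\,\mathbf e_3\in\overline\Omega\cap B_3,\qquad v:=\min(u_3,0),\qquad\mathbf w:=\mathbf u-v\,\mathbf e_3-\mathbf U(y),$$
and
$$\mathbf E:=\nabla(\mathbf u-v\,\mathbf e_3)-(\nabla\mathbf U)(y)=\mathbf b(y)\otimes\nabla s+\nabla\mathbf w.\tag{3.1}$$
The chain rule applies because $y'=x'$ and $\mathbf U$ is smooth up to $\Gamma$ off the axis.

The functions $v$ and $\mathbf w$ belong to $H^1$ and have compact support in $B_1$. The component $w_3$ vanishes unless $s=2$, and therefore
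$$w_3\,\nabla s=0\quad\text{a.e.}\tag{3.2}$$

### 3.2. Potentials

We fix
$$k:=-\frac14+\frac t2-\frac{t^2}2,\qquad\boldsymbol\gamma:=\frac75\,\mathbf e_\rho+\frac25\,\mathbf e_3=\nabla\Big(\frac{7\rho+2z}5\Big).$$
The numerical values matter only in Section 4. With $\ell_i:=x\cdot(\mathbf e_i\times\mathbf e_3)$, define
$$\mathbf A_i:=(\nabla U_i-k\,\mathbf e_i)\times\mathbf e_3+\ell_i\nabla(P-k)\quad(i=1,2),\qquad\boldsymbol\Psi(x):=2\int_{\zeta(x')}^z(\boldsymbol\sigma^T\mathbf b)(x',\tau)\,d\tau.\tag{3.3}$$
The fields $\mathbf A_i$ are bounded, although the pressure is not.

**Lemma 3.1** (potentials)**.** *Off the axis, $\operatorname{curl}\mathbf A_i=\partial_z\boldsymbol\sigma_i$ and $\operatorname{div}\boldsymbol\Psi=|\nabla\mathbf U|^2+12$.*

*Proof.* We have $\mathbf A_i=\boldsymbol\sigma_i\times\mathbf e_3+\nabla\big((P-k)\ell_i\big)$. The first identity follows from $\operatorname{div}\boldsymbol\sigma_i=0$.

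Next, $\operatorname{div}(\boldsymbol\sigma^T\mathbf b)=\boldsymbol\sigma:\nabla\mathbf b=\frac12\partial_z|\nabla\mathbf U|^2$. Differentiating the integral in (3.3) gives
$$\operatorname{div}\boldsymbol\Psi=\big(|\nabla\mathbf U|^2-12\big)+2(\boldsymbol\sigma^T\mathbf b)|_\Gamma\cdot\nabla\eta.$$
By (2.3), the last term equals $2(\boldsymbol\sigma:\nabla\mathbf U)|_\Gamma=24$. □

### 3.3. The integral identity

Let $\Pi(x'):=-2P(x',\zeta(x'))+\sqrt3-\frac72$. Define
$$N:=|\nabla\mathbf U|^2+12+2\boldsymbol\sigma:\mathbf E+\Pi\,\partial_zv-2\sum_{i=1}^2\mathbf A_i\cdot(\nabla s\times\nabla w_i)+\boldsymbol\gamma\cdot(\nabla w_1\times\nabla w_2).\tag{3.4}$$
In (3.4), and in the pointwise formulas derived from it, $\nabla\mathbf U$, $\mathbf b$, $\boldsymbol\sigma$ and $\mathbf A_i$ are evaluated at $y$.

**Lemma 3.2** (null Lagrangian)**.** *For every competitor,*
$$\int_{B_1}N\,dx=\int_{\Omega\cap B_1}\big(|\nabla\mathbf U(x)|^2+12\big)\,dx.$$

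*Proof.* Off the axis, Lemma 3.1 and the chain rule give
$$\begin{aligned}
\operatorname{div}[\boldsymbol\Psi(y)]&=|\nabla\mathbf U|^2+12+2\boldsymbol\sigma:(\mathbf b\otimes\nabla s),\\
\operatorname{div}[\boldsymbol\sigma(y)^T\mathbf w]&=\boldsymbol\sigma:\nabla\mathbf w+\sum_{i=1}^3w_i\,\partial_z\boldsymbol\sigma_i\cdot\nabla s,\\
\operatorname{div}[w_i\,\mathbf A_i(y)\times\nabla s]&=\mathbf A_i\cdot(\nabla s\times\nabla w_i)+w_i\,\partial_z\boldsymbol\sigma_i\cdot\nabla s.
\end{aligned}$$
In the last line, the term containing $\partial_z\mathbf A_i$ drops out because $\nabla s\times\nabla s=0$. These identities hold for arbitrary smooth $\mathbf w$ and $s$ with $y\in\overline\Omega\cap B_4$. They extend to our functions, in the sense of distributions, upon mollifying $\mathbf w$ and the bounded nonnegative function $\eta+s$.

Using (3.1) and (3.2), we find $N=\operatorname{div}\mathbf X+\boldsymbol\gamma\cdot(\nabla w_1\times\nabla w_2)$ off the axis, where
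$$\mathbf X:=\boldsymbol\Psi(y)+2\boldsymbol\sigma(y)^T\mathbf w+\Pi\,v\,\mathbf e_3-2\sum_{i=1}^2w_i\,\mathbf A_i(y)\times\nabla s.$$
The term with $\boldsymbol\gamma$ has integral zero, since $\boldsymbol\gamma$ is a bounded gradient and $w_1,w_2\in H^1_0(B_1)$.

Let $N_*$ and $\mathbf X_*$ correspond to $\mathbf u=\mathbf U$. In that case $\mathbf w=0$ and $v=0$, while $s=0$ in $\Omega$ and $s=-\eta$ in $K_*$. Hence $N_*=|\nabla\mathbf U|^2+12$ in $\Omega$, and $N_*=12+12-24=0$ in $K_*$.

It remains to show that the axis does not contribute. The functions $N,N_*$ are integrable. The field $\mathbf X-\mathbf X_*$ has compact support and is bounded by $h+C|\mathbf w||\nabla s|$, where
$$h=C(1+|\log\rho|)(1+|\mathbf w|+|v|)\in L^2.$$
Let $\chi_\delta$ vanish for $\rho<\delta^2$, equal $1$ for $\rho>\delta$, and be affine in $\log\rho$ in between. Then $\|\nabla\chi_\delta\|_{L^2(B_1)}\to0$ as $\delta\to0$. Also $|\nabla\chi_\delta|\le2/(\rho|\log\rho|)$, so the planar logarithmic Hardy inequality and dominated convergence give $\||\mathbf w|\nabla\chi_\delta\|_{L^2}\to0$. Thus $\int(\mathbf X-\mathbf X_*)\cdot\nabla\chi_\delta\to0$, which proves $\int N=\int N_*$. □

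## 4. Pointwise estimates

We now bound from below the excess
$$W:=|\nabla\mathbf u|^2+12\cdot1_{\{\mathbf u\ne0\}}-N.$$
Formula (3.4) is invariant under rotations of the horizontal frame. At any point off the axis we may therefore take $\mathbf e_1=\mathbf e_\rho$ and $\mathbf e_2=\mathbf e_\varphi$. Then $\boldsymbol\gamma=(\gamma_1,0,\gamma_3)=(\frac75,0,\frac25)$, and $|\boldsymbol\gamma|<\frac32$ implies
$$|\mathbf F|^2-\boldsymbol\gamma\cdot(\mathbf F_1\times\mathbf F_2)\ge\tfrac14|\mathbf F|^2\qquad\text{for all matrices }\mathbf F.\tag{4.1}$$
For the exact cone, (2.1) and (3.3) yield
$$\mathbf A_1=\frac{(0,\ 5+2t-3t^2+2t^3,\ 0)}{4(1+t^2)},\qquad\mathbf A_2=\frac{(-5-4t+19t^2,\ 0,\ 16t+4t^2-8t^3)}{4(1+t^2)}.\tag{4.2}$$

### 4.1. Positive axial velocity

On $\{u_3>0\}$ we have $\nabla\mathbf u=(\nabla\mathbf U)(y)+\mathbf E$ and $\operatorname{tr}\mathbf E=0$ a.e. Consequently
$$W=|\mathbf E|^2+2\sum_{i=1}^2\mathbf A_i\cdot(\nabla s\times\nabla w_i)-\boldsymbol\gamma\cdot(\nabla w_1\times\nabla w_2).\tag{4.3}$$
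Where in addition $s<2$, we have $\nabla w_3=0$ a.e., and (3.1) gives
$$\nabla s=\mathbf E_3/b_3,\qquad\nabla w_i=\mathbf E_i-(b_i/b_3)\,\mathbf E_3.$$
So $W$ is a quadratic form in $\mathbf E$. For the exact cone, with $t=t(y)$, this form is
$$Q_t(\mathbf E)=|\mathbf E|^2+\alpha\,\mathbf e_2\cdot(\mathbf E_3\times\mathbf E_1)-\boldsymbol\beta\cdot(\mathbf E_2\times\mathbf E_3)-\boldsymbol\gamma\cdot(\mathbf E_1\times\mathbf E_2),$$
where $\alpha\,\mathbf e_2=2\mathbf A_1/b_3$ and $\boldsymbol\beta=(2\mathbf A_2+b_1\boldsymbol\gamma)/b_3=(\beta_1,0,\beta_3)$. Explicitly,
$$\alpha=\frac{5+2t-3t^2+2t^3}{2(3+t^2)},\qquad\beta_1=\frac{-25-20t+95t^2-28t^3}{10(3+t^2)},\qquad\beta_3=\frac{80t+20t^2-48t^3}{10(3+t^2)}.$$

**Lemma 4.1** (coercivity)**.** *For $0\le t\le\sqrt3$, the form $Q_t$ is positive definite on traceless matrices.*

*Proof.* The form splits into two blocks of four variables each.

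*First block.* Put $\boldsymbol\xi=(E_{32},-E_{12})$ and $\boldsymbol\xi'=(E_{23},-E_{21})$. These entries contribute
$$|\boldsymbol\xi|^2+|\boldsymbol\xi'|^2+\boldsymbol\xi\cdot M\boldsymbol\xi',\qquad M=\begin{pmatrix}\beta_1&\beta_3\\\gamma_1&\gamma_3\end{pmatrix}.$$
This is positive definite if $4\mathbf I-MM^T$ is. The latter matrix has the positive diagonal entry $4-|\boldsymbol\gamma|^2$. Its determinant is
$$16-4|M|^2+(\det M)^2=\frac{4\,p_1(t)}{25(3+t^2)^2},$$
where
$$\begin{aligned}p_1(t)&=273-100t+657t^2-420t^3-1503t^4+1880t^5-576t^6\\
&=t(7-4t)(12t^2-9t-4)^2+t^2(3-t^2)(51-8t)+3t^2(2-t)+(58t^2-212t+273).\end{aligned}$$
Since $\sqrt3<7/4$, the first three terms are nonnegative on $[0,\sqrt3]$. The last quadratic has negative discriminant. Hence $p_1>0$.

*Second block.* Write
$$E_{11}=a_0+a_1,\quad E_{33}=a_0-a_1,\quad E_{22}=-2a_0,\quad E_{13}=a_2+a_3,\quad E_{31}=a_2-a_3.$$
The remaining part of $Q_t$ is
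$$\begin{aligned}&(6+\alpha+2\beta_1+2\gamma_3)\,a_0^2+(2-\alpha)(a_1^2+a_2^2)+(2+\alpha)\,a_3^2\\&\qquad+2a_0\big[(\gamma_3-\beta_1)a_1-(\beta_3+\gamma_1)a_2+(\beta_3-\gamma_1)a_3\big].\end{aligned}$$
We have $\alpha>0$, because $2-3t+2t^2>0$. We also have
$$2-\alpha=\frac{(7-2t)(1+t^2)}{2(3+t^2)}>0.$$
Replacing $2+\alpha$ by $2-\alpha$ and using the Cauchy–Schwarz inequality, we see that it suffices to prove positivity of
$$(2-\alpha)(6+\alpha+2\beta_1+2\gamma_3)-(\beta_1-\gamma_3)^2-2\beta_3^2-2\gamma_1^2=\frac{p_2(t)}{25(3+t^2)^2},$$
where
$$p_2(t)=(342-1080t+1563t^2)+t^3\,(-2928+3508t+1224t^2-1233t^3).$$
The first bracket is always positive. The cubic in the second bracket is concave on $[1,\sqrt3]$, with endpoint values $571$ and $744-191\sqrt3>0$. Thus $p_2>0$ on $[1,\sqrt3]$. On $[0,1]$ we use instead
$$p_2(t)=(342-1080t+950t^2)+t^2(613-2928t+3499t^2)+9t^4(1-t^2)+1224\,t^5(1-t).$$
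The two quadratics in the first two terms have negative discriminant, so $p_2>0$ here as well. □

### 4.2. Nonpositive axial velocity

On $\{u_3\le0\}$ we have $y\in\Gamma$, $s=-\eta$, $v=u_3$ and $\mathbf w=(u_1,u_2,0)$. The gradients of these functions agree a.e. on this set. Put $\mathbf F=\nabla\mathbf u$. Since $\operatorname{tr}\mathbf F=0$, the pressure cancels from (3.4), which becomes
$$N=2\sum_{i=1}^2\big[\nabla U_i\cdot\mathbf F_i+\mathbf A_i\cdot(\nabla\eta\times\mathbf F_i)\big]+\big(\sqrt3-\tfrac72\big)F_{33}+\boldsymbol\gamma\cdot(\mathbf F_1\times\mathbf F_2).\tag{4.4}$$
In particular, $N=W=0$ a.e. on $\{\mathbf u=0\}$.

**Lemma 4.2** (estimate at the wall)**.** *For the exact cone and any traceless $\mathbf F$, the expression (4.4) satisfies $|\mathbf F|^2+12-N\ge c\,(1+|\mathbf F|^2)$.*

*Proof.* At $t=\sqrt3$ we have $\nabla\eta=(\frac1{\sqrt3},0,1)$, $\nabla U_1=-\frac32(1,0,\sqrt3)$ and $\nabla U_2=0$. By (4.2),
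$$\mathbf A_1=\tfrac14(0,\,2\sqrt3-1,\,0),\qquad\mathbf A_2=\tfrac14(13-\sqrt3,\,0,\,3-2\sqrt3).$$
Substituting and using $\operatorname{tr}\mathbf F=0$, we get
$$N=-4F_{22}-mF_{13}+\boldsymbol\gamma\cdot(\mathbf F_1\times\mathbf F_2),\qquad m=1+\frac{17}{2\sqrt3}\in(5.9,\,6).$$
By (4.1), the entries $F_{12},F_{21},F_{23},F_{32},F_{31}$ make a nonnegative contribution to $|\mathbf F|^2+12-N$. With $f=F_{22}$, the other terms are
$$2F_{11}^2+\tfrac85F_{11}f+2f^2+F_{13}^2+\big(m+\tfrac75f\big)F_{13}+4f+12.$$
Minimizing over $F_{11}$ and $F_{13}$ leaves
$$1.19f^2+(4-0.7m)f+12-m^2/4\ \ge\ 2.$$
On the other hand, (4.1) gives $|\mathbf F|^2+12-N\ge\frac14|\mathbf F|^2-8|\mathbf F|$. The two bounds together prove the assertion. □

### 4.3. The excess inequality

**Lemma 4.3** (excess)**.** *If $\varepsilon$ is small enough, then*
$$G[K,\mathbf u]\ge c\int_{\{u_3>0\}}\big(|\nabla s|^2+|\nabla\mathbf w|^2\big)+c\int_{\{u_3\le0,\ \mathbf u\ne0\}}\big(1+|\nabla\mathbf u|^2\big)+12\,\big|\{\mathbf u=0\}\setminus K\big|,\tag{4.5}$$
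*where all sets are taken within $B_1$.*

*Proof.* Lemma 3.2 gives $G=\int_{B_1}W+12\,|\{\mathbf u=0\}\setminus K|$. We estimate $W$ in three regions.

On $\{u_3>0,\ s<2\}$, compactness and Lemma 4.1 show that $Q_t$ is uniformly positive definite for $0\le t\le\sqrt3+C\varepsilon$. The fields $\mathbf b$ and $\mathbf A_i$ differ from their conical values by $O(\varepsilon)$. Hence $W\ge c|\mathbf E|^2$, while $|\nabla s|+|\nabla\mathbf w|\le C|\mathbf E|$.

On $\{s=2\}\subset\{u_3>0\}$ we have $\nabla s=0$ and $\mathbf E=\nabla\mathbf w$ a.e. Then (4.3) and (4.1) give $W\ge\frac14|\nabla\mathbf w|^2$.

On $\{u_3\le0,\ \mathbf u\neq0\}$, the expression (4.4) differs from that of the exact cone by at most $C\varepsilon|\mathbf F|$. Lemma 4.2 absorbs this error. □

## 5. Minimality and its consequences

### 5.1. Distance between shapes and flows

Estimate (4.5) controls $\nabla s$ only on $\{u_3>0\}$. The next lemma shows that this is enough.

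**Lemma 5.1** (integration along lines)**.** *Let $\eta=z-\zeta(x')$, with $\zeta$ 1-Lipschitz on $\mathbb R^2$. Let $Z\in H^1_{\rm loc}(\mathbb R^3)$ be nonnegative and equal to $\eta_+$ outside a compact set. Put $g=1_{\{Z>0\}}|\nabla(Z-\eta)|$ and $S=\{Z>0\}\triangle\{\eta>0\}$. Then, for every ball $B_\delta(x_0)$,*
$$\|Z-\eta_+\|_{L^6}+\delta^{-3/2}|S\cap B_\delta(x_0)|\le C\|g\|_{L^2}.$$

*Proof.* Fix a direction within angle $\pi/8$ of $\mathbf e_3$. On almost every line $L$ with this direction, $Z$ is absolutely continuous and $\eta'\ge\frac12$ with respect to arclength. Let $\tau_1$ be the last zero of $Z$ on $L$, and let $\tau_0$ be the zero of $\eta$.

Since $Z=\eta$ far along $L$, we have $|Z-\eta|(\tau)\le\int_\tau^\infty g$ for $\tau\ge\tau_1$. In particular,
$$\tfrac12|\tau_1-\tau_0|\le|\eta(\tau_1)|\le\int_{\tau_1}^\infty g.$$
Every other component $T$ of $\{Z>0\}\cap L$ is bounded, and $Z$ vanishes at its endpoints. Hence $\frac12|T|\le\int_T(\eta-Z)'\le\int_Tg$. Moreover $-Z'\le g$ in $T$, so $\sup_TZ\le\int_Tg$. Finally, $\eta_+\le|\eta(\tau_1)|$ for $\tau<\tau_1$. Altogether,
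$$|S\cap L|\le2\int_Lg,\qquad\sup_L|Z-\eta_+|\le\int_Lg.$$

Averaging the second bound over directions gives $|Z-\eta_+|\le C\,g*|\cdot|^{-2}$ a.e. The $L^6$ estimate follows from the Hardy–Littlewood–Sobolev inequality.

We integrate the first bound over the lines that meet $B_\delta(x_0)$, and then average over directions. This yields
$$|S\cap B_\delta(x_0)|\le C\int g(x)\min\Big(1,\frac{\delta^2}{|x-x_0|^2}\Big)\,dx\le C\delta^{3/2}\|g\|_{L^2}.\qquad\square$$

*Proof of Proposition 2.1.* Extend $\zeta$ from the unit disc to a 1-Lipschitz function on $\mathbb R^2$. Let $Z=\eta+s$ in $B_1$ and $Z=\eta_+$ elsewhere. In $B_1$ we have $\{Z>0\}=\{u_3>0\}$, so (4.5) gives $\|g\|_{L^2}^2\le CG$.

The gradients of $\mathbf w$ and $v$ vanish a.e. on $\{\mathbf u=0\}$. Hence (4.5) also gives $\|\nabla\mathbf w\|_{L^2}^2+\|\nabla v\|_{L^2}^2\le CG$. Since $\mathbf U$ is Lipschitz,
$$|\mathbf u-\mathbf U|\le|\mathbf w|+|v|+C|Z-\eta_+|.$$
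Sobolev's inequality and Lemma 5.1 now bound $\|\mathbf u-\mathbf U\|_{L^6}^2$ by $CG$.

Up to a null set, $K\triangle K_*\subset S\cup S'$, where
$$S'=B_1\cap\big(\{u_3\le0,\ \mathbf u\ne0\}\cup(\{\mathbf u=0\}\setminus K)\big).$$
Lemma 5.1 handles $S$. For $S'$ we use $|S'\cap B_\delta(x_0)|^2\le C\delta^3|S'|\le C\delta^3G$. □

*Proof of Theorem 1.1.* The cone is invariant under $\mathbf u\mapsto\mathbf u(Rx)/R$, and every term of (2.2) is multiplied by $R^{-3}$ under this map. For large $R$, any competitor becomes a competitor in $B_1$, so Proposition 2.1 applies. □

### 5.2. Drag of a bounded body

Changing the body near the tip changes the flow everywhere. We show that the energy gained far from the tip is a small fraction of the local gap.

*Proof of Theorem 1.2.* After rescaling, $B_4\subset D$ and $(K_*,\mathbf U)$ is $\varepsilon$-conical. Let $K\triangle K_*\subset B_\delta$ with $\delta\le1/16$. We may assume $I[K]<\infty$. Let $\mathbf u$ attain $I[K]$, and set
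$$\boldsymbol\phi:=\mathbf u-\mathbf U\in\mathbb H,\qquad\Phi(R):=\int_{D\setminus B_R}|\nabla\boldsymbol\phi|^2.$$
Any $\boldsymbol\psi\in\mathbb H$ that vanishes on $K_*\cup B_\delta$ is an admissible variation for both flows. Thus
$$\int\nabla\mathbf u:\nabla\boldsymbol\psi=\int\nabla\mathbf U:\nabla\boldsymbol\psi=0.\tag{5.1}$$

For $\delta\le R\le\frac12$, let $\Omega_R=\Omega\cap\{R<r<2R\}$. After dilation, these are connected Lipschitz domains with uniform constants. By Bogovskii's theorem [8, Sect. III.3], every mean-zero $f\in L^2(\Omega_R)$ is the divergence of some $\mathbf h\in H^1_0(\Omega_R)^3$ with $\|\nabla\mathbf h\|_{L^2}\le C\|f\|_{L^2}$.

Let $R<R'\le2R$. Choose a radial cutoff $\chi$ with $0\le\chi\le1$, equal to $0$ in $B_R$ and to $1$ outside $B_{R'}$, such that $|\nabla\chi|\le C/(R'-R)$. The function $f=\boldsymbol\phi\cdot\nabla\chi$ vanishes outside $\Omega_R$, and it has mean zero because $\boldsymbol\phi$ is solenoidal in $B_4$. Therefore $\boldsymbol\psi=\chi\boldsymbol\phi-\mathbf h$ is admissible in (5.1), and we obtain
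$$\Phi(R')\le\frac C{R'-R}\,\|\nabla\boldsymbol\phi\|_{L^2(\Omega_R)}\|\boldsymbol\phi\|_{L^2(\Omega_R)}.\tag{5.2}$$

We use (5.2) twice. First take $R'=2R$. Poincaré's inequality gives $\Phi(2R)\le C(\Phi(R)-\Phi(2R))$. By iteration, $\Phi(\frac14)\le C\delta^\kappa\Phi(2\delta)$ for an absolute $\kappa>0$.

Next take $\delta\le R<R'\le2\delta$. Young's inequality gives
$$\Phi(R')\le\tfrac12\Phi(R)+C(R'-R)^{-2}\|\boldsymbol\phi\|_{L^2(B_{4\delta})}^2.$$
Iterating along the radii $\delta+(\frac34)^j\delta$, we find $\Phi(2\delta)\le C\delta^{-2}\|\boldsymbol\phi\|_{L^2(B_{4\delta})}^2$. With Hölder's inequality, the two estimates combine to
$$\Phi(\tfrac14)\le C\delta^\kappa\|\boldsymbol\phi\|^2_{L^6(B_{1/4})}.\tag{5.3}$$

Now take $\boldsymbol\psi$ with $R=\frac14$ and $R'=\frac12$, and put $\tilde{\mathbf u}=\mathbf u-\boldsymbol\psi$. Then $(K,\tilde{\mathbf u})$ is a competitor in $B_1$, and $\tilde{\mathbf u}-\mathbf U=\boldsymbol\phi$ in $B_{1/4}$. By (5.3) and Proposition 2.1,
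$$\|\nabla\boldsymbol\psi\|_{L^2}^2\le C\,\Phi(\tfrac14)\le C\delta^\kappa\,G[K,\tilde{\mathbf u}].$$
Using (5.1) once more, we get
$$\big(I[K]-12|K|\big)-\big(I[K_*]-12|K_*|\big)=G[K,\tilde{\mathbf u}]-\|\nabla\boldsymbol\psi\|_{L^2}^2\ge\tfrac12G[K,\tilde{\mathbf u}]$$
for small $\delta$. Proposition 2.1 completes the proof. □

### 5.3. Rounding the tip

*Proof of Corollary 1.3.* We claim that the ball condition implies $|(K\triangle K_0)\cap B_{3\delta}|\ge c\delta^3$. By scaling we may take $\delta=1$.

If the claim fails, there are sets $K_n$ satisfying the condition that converge in measure to $K_0$ in $B_3$. They contain points $x_n\to0$, and hence unit balls containing $x_n$. A limit of these balls lies in $K_0$ and contains the vertex, which is impossible.

Thus $d(K,K_0)^2\ge c\delta^3$. For a Pironneau tip, $|(K_*\triangle K_0)\cap B_{3\delta}|=o(\delta^3)$, so $d(K,K_*)^2\ge c\delta^3$ for small $\delta$. Theorems 1.1 and 1.2 give the lower bounds.

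For sharpness, let $K$ be the union of all closed balls of radius $\delta$ contained in $K_0$, and let $\mathbf u=\mathbf U_0$. Then $G=12\,|K_0\setminus K|=C\delta^3$. □

## 6. The linearized problem

### 6.1. Shape derivative

Let $\Sigma=\{\theta<2\pi/3\}$ be the fluid part of the unit sphere. On the wall of the cone, the outer normal of the fluid is $\boldsymbol\nu=\mathbf e_\theta$. From (1.3) we have $\mathbf U_0\cdot\mathbf e_r=r(4\cos^2\theta-1)$, and on the wall
$$\partial_\nu\mathbf U_0=2\sqrt3\,\mathbf e_r,\qquad\mathbf e_r\cdot\partial_\nu^2\mathbf U_0=4/r.$$
If the wall moves with normal velocity $V$, the shape derivative $(\mathbf u',p')$ solves the Stokes equations. Differentiating the wall conditions in (1.2) gives
$$\mathbf u'=-2\sqrt3\,V\mathbf e_r,\qquad\mathbf e_r\cdot\partial_\nu\mathbf u'=-4V/r.$$
This is the linearization meant in Theorem 1.4.

We look for $\mathbf u'=r^\lambda(f\mathbf e_r+\mathbf g)$ and $p'=r^{\lambda-1}q$, where $f,q$ are functions and $\mathbf g$ is a tangent field on $\Sigma$. In terms of operators on the sphere, the equations read
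$$(\lambda+2)f+\operatorname{div}\mathbf g=0,\tag{6.1}$$
$$\nabla(q+\lambda f)=\lambda(\lambda+1)\,\mathbf g+\mathbf e_r\times\nabla\operatorname{curl}\mathbf g,\qquad\mathbf g=0\ \text{ on }\partial\Sigma,\tag{6.2}$$
$$\Delta f+(\lambda+1)(\lambda+2)f=(\lambda-1)\,q,\qquad\partial_\theta f=\tfrac2{\sqrt3}f\ \text{ on }\partial\Sigma.\tag{6.3}$$

### 6.2. Existence of the dominant mode

We eliminate the pressure to obtain a symmetric form. This follows the variational approach of Kozlov, Maz'ya and Schwab [13] to the Dirichlet problem in a cone.

*Proof of Theorem 1.4.* Let $\mathbb V$ be the space of tangent fields $\mathbf g\in H^1_0(\Sigma)$ with $\operatorname{div}\mathbf g\in H^1(\Sigma)$. Let $\mathbb V_2\subset\mathbb V$ consist of the fields $g_1(\theta)\cos2\varphi\,\mathbf e_\theta+g_2(\theta)\sin2\varphi\,\mathbf e_\varphi$. With $f$ defined by (6.1), set
$$\mathcal A_\lambda[\mathbf g]:=\int_\Sigma\Big(|\nabla f|^2-2(\lambda^2+\lambda+1)f^2\Big)-\frac2{\sqrt3}\int_{\partial\Sigma}f^2+\frac{1-\lambda}{\lambda+2}\int_\Sigma\Big(|\operatorname{curl}\mathbf g|^2-\lambda(\lambda+1)|\mathbf g|^2\Big).$$
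For $0\le\lambda<1$, this form is coercive on $\mathbb V$ up to compact terms. Hence its minimum $\mu(\lambda)$ over $\mathbb V_2$, under the constraint $\|f\|_{L^2}^2+\|\mathbf g\|_{L^2}^2=1$, is attained and depends continuously on $\lambda$.

*Step 1: $\mu(0)>0$.* The function $Y=t^2(2+\cos\theta)$ is positive for $0<\theta\le 2\pi/3$, and $(\Delta+2)(Y\cos2\varphi)=0$. On $\partial\Sigma$ we have $\partial_\theta Y/Y=\sqrt3$. Factoring $Y$ out of $f$ and integrating by parts gives
$$\int_\Sigma\big(|\nabla f|^2-2f^2\big)\ge\sqrt3\int_{\partial\Sigma}f^2,$$
with equality only for multiples of $Y\cos2\varphi$. Since $\sqrt3>2/\sqrt3$, the inequality $\mathcal A_0[\mathbf g]\le0$ forces $f=0$ and $\operatorname{curl}\mathbf g=0$. Hence it forces $\mathbf g=0$.

*Step 2: $\mu(\lambda)<0$ for $\lambda$ close to $1$.* Let $f_1=\sin^2\theta\cos2\varphi$. Then $(\Delta+6)f_1=0$, and $\partial_\theta f_1=-\frac2{\sqrt3}f_1$ on $\partial\Sigma$. Solving the divergence equation and projecting on $\mathbb V_2$, we find $\mathbf g\in\mathbb V_2$ with $\operatorname{div}\mathbf g=-3f_1$. For this field,
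$$\lim_{\lambda\to1}\mathcal A_\lambda[\mathbf g]=-\frac4{\sqrt3}\int_{\partial\Sigma}f_1^2<0.$$

*Step 3: recovery of the equations.* By Steps 1 and 2, $\mu(\lambda)=0$ for some $\lambda\in(0,1)$. A minimizer $\mathbf g\neq0$ lies in the kernel of $\mathcal A_\lambda$ on $\mathbb V_2$. By orthogonality of the Fourier modes, it lies in the kernel on all of $\mathbb V$.

Testing with solenoidal fields and applying de Rham's theorem, we obtain a mean-zero $q\in L^2(\Sigma)$ that satisfies (6.2). Consequently, for every $\tilde{\mathbf g}\in\mathbb V$, with $\tilde f$ given by (6.1),
$$\int_\Sigma\big(\operatorname{curl}\mathbf g\,\operatorname{curl}\tilde{\mathbf g}-\lambda(\lambda+1)\,\mathbf g\cdot\tilde{\mathbf g}\big)=-(\lambda+2)\int_\Sigma(q+\lambda f)\tilde f.$$
Inserting this in the kernel equation gives the weak form of (6.3), tested with any mean-zero $\tilde f\in H^1(\Sigma)$. That weak form also holds for constants, since $\int_\Sigma f=\int_{\partial\Sigma}f=\int_\Sigma q=0$.

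Thus $(\mathbf u',p')$ solves the Stokes equations. It is smooth up to the wall away from the vertex, because its dependence on $\theta$ is governed by linear ordinary differential equations that are regular at $\theta=2\pi/3$.

*Step 4: the wall moves.* Suppose that $f=0$ on $\partial\Sigma$. Extend $f$ and $\mathbf g$ by zero to the sphere. Both contain only spherical harmonics of degree at least two, so
$$6\int f^2\le\int|\nabla f|^2,\qquad6\int|\mathbf g|^2\le\int|\operatorname{curl}\mathbf g|^2+(\lambda+2)^2\int f^2.$$
It follows that
$$\mathcal A_\lambda[\mathbf g]\ge(1-\lambda)(\lambda+2)\Big(2-\frac{\lambda(\lambda+1)}6\Big)\int f^2+\frac{1-\lambda}{\lambda+2}\Big(1-\frac{\lambda(\lambda+1)}6\Big)\int|\operatorname{curl}\mathbf g|^2>0,$$
a contradiction. Hence $V$ is a nonzero multiple of $r^\lambda\cos2\varphi$. □

## 7. Conclusions and open questions

- Pironneau's corner is genuine in the variational sense. For the boundary data of (1.3), the optimal body is unique up to null sets and has a 120° conical point. No rounding, splitting or perforation of the tip can match it.

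- The stability estimate holds for any admissible pair, however it was computed. In the setting of Theorem 1.1, a gap of at most $\tau$ excludes rounding radii larger than $C\tau^{1/3}$. This gives an explicit three-dimensional benchmark for adaptive methods such as that of [16].

- Theorem 1.2 assumes a stationary body with the asymptotics (1.4), and it concerns modifications near the tip. We do not prove that the rugby ball of [4, 18] exists or that it is globally optimal. Nor do we treat the force on an obstacle in a channel, used in [16], which in general differs from the dissipated energy.

- The mode of Theorem 1.4, taken with amplitude $a$, displaces the wall by $ar^\lambda$. This is comparable to $r$ at distance $a^{1/(1-\lambda)}$ from the vertex. It suggests that non-axisymmetric data can replace the circular tip by another singularity at that scale, possibly a short edge. We have proved only the linear statement.
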